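\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tail}{tail}
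\numberwithin{equation}{section}

\title{Strongly Refuting Random $k$XOR Takes\\ Semidefinite Programs of Size $(n/\ell)^{\Theta(\ell)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At fixed advantage, level $O(\ell)$ of the normalized Kikuchi hierarchy strongly refutes random $k$XOR with $m=n^{k/2}/\ell^{k/2-1}$ clauses. We prove that every semidefinite relaxation needs as many rows as this certificate, up to a constant in the exponent. Fix $k\ge3$ and $\eps\in(0,1)$, and let $\ell$ and $n/\ell$ exceed a constant. With high probability over the clause supports, a semidefinite formulation that certifies advantage at most $\eps$ for half of the labelings has size
\[
 (n/\ell)^{\Omega(\ell)},
\]
even if it is designed after the supports are known. Earlier methods give $e^{\Omega(\ell)}$. In particular, above a constant clause density, polynomial size suffices when $m=\Omega(n^{k/2})$ and fails when $m=o(n^{k/2})$. The same lower bound holds for the number of monomials in a sum-of-squares certificate over $\{\pm1\}$ of any degree, and for semidefinite strong refutation of random $k$SAT.

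The main ingredient is a pseudo-distribution over subhypergraphs. Short even covers of a random hypergraph begin at size about $\ell$. We show that sum-of-squares of degree $c\ell\log(n/\ell)$ nevertheless cannot exclude that deleting a small constant fraction of the clauses destroys all even covers of size up to $c\ell\log(n/\ell)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A random constraint satisfaction problem with many clauses is far from satisfiable, but certifying this appears to be expensive. The cost of the known certificates decreases smoothly with the number of clauses. For $k$XOR with $n$ variables and $m$ clauses, it is governed by the parameter $\ell$ defined through
\begin{equation}\label{eq:scale}
 m=\frac{n^{k/2}}{\ell^{k/2-1}}.
\end{equation}
After a sequence of analyses with logarithmic losses~\cite{RRS,WEM,GKM,HKM}, Schmidhuber and Hastings~\cite{SH} showed that a normalized Kikuchi matrix of level $O(\ell)$ certifies any fixed bound on the advantage, for $\ell\log n\le n^{1-\Omega(1)}$. They stress that such losses matter because they multiply the exponent of the running time.

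One logarithm is still present in that exponent. A matrix indexed by the $\ell$-subsets of $[n]$ has
\begin{equation}\label{eq:rows}
 \exp\bigl(\Theta(\ell\log(n/\ell))\bigr)
\end{equation}
rows. The lower bounds of~\cite{SH} show that sign degree $\Omega(\ell)$ is needed, even after arbitrary preprocessing of the supports. Zhu, Ren, and Liu~\cite{ZRL} have since shown that sum-of-squares degree $\Omega(\ell)$ is needed. Neither result concerns the number of rows. They leave open whether pruning the Kikuchi matrix, changing its basis, or using an unrelated semidefinite program could bring the size down to $e^{O(\ell)}\mathrm{poly}(n)$. Such a program would have polynomial size at $m=n^{k/2}/(\log n)^{k/2-1}$.

We show that this is impossible. At fixed advantage, \eqref{eq:rows} is the size of the smallest semidefinite formulation that strongly refutes random $k$XOR. As in~\cite{SH}, the lower bound permits unrestricted preprocessing of the supports.

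\subsection{The obstacle, and the way around it}

An \emph{even cover} is a nonempty set of clauses in which every variable occurs an even number of times. If there is no even cover of size at most $D$, the clause parities of a uniform assignment are $D$-wise independent. A theorem of Pelleriti and Pokutta~\cite{PP} turns this independence into a size bound $e^{\Omega(D)}$. At the density \eqref{eq:scale}, however, the expected number of even covers of size $t$ is $\Theta(t/\ell)^{(k/2-1)t}$ when $kt$ is even. The argument therefore stops at $D\asymp\ell$.

To reach $D\asymp\ell\log(n/\ell)$, one would like to delete a few clauses and thereby destroy every even cover up to that size. We do not produce such a deletion. We construct a \emph{pseudo-distribution} over deletions, of degree $2D$, and show that it serves equally well in the size bound. Its variables are indexed by the clauses. Its degree exceeds, by the factor $\log(n/\ell)$, the largest degree available to a pseudo-distribution over good assignments.

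\subsection{Contributions}

Throughout, $k\ge3$ and $\eps\in(0,1)$ are fixed, and both $\ell$ and $n/\ell$ are larger than a constant.

\begin{enumerate}
\item\emph{A tight size bound (Theorem~\ref{thm:main}, Corollary~\ref{cor:curve}).} The least size of a semidefinite formulation certifying advantage at most $\eps$ for half of the labelings is $(n/\ell)^{\Theta(\ell)}$. Polynomial size thus requires $\Omega(n^{k/2})$ clauses.
\item\emph{Monomial size (Corollary~\ref{cor:monomials}).} For every labeling, a sum-of-squares certificate of this bound over $\{\pm1\}$ uses $(n/\ell)^{\Omega(\ell)}$ monomials. They may have any degree and may be chosen from the whole instance.
\item\emph{Pseudo-deletions (Theorem~\ref{thm:deletion}).} A random hypergraph has the pseudo-distribution described above, with $D=\Omega(\ell\log(n/\ell))$.
\item\emph{Other predicates (Corollary~\ref{cor:csp}).} The size bound holds for every predicate that accepts a full parity class, including $k$SAT.
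\end{enumerate}

\subsection{Related work}

\paragraph{Degree lower bounds.}
Sum-of-squares lower bounds for parity constraints begin with Grigoriev~\cite{Grigoriev} and Schoenebeck~\cite{Schoenebeck}. The general bound of~\cite{KMOW} gives degree $\Omega(\ell/\log(n/\ell))$, and~\cite{ZRL} gives $\Theta(\ell)$ at fixed advantage. Degree $d$ corresponds to size at most $(en/d)^d$, so our theorem implies the order of this last lower bound. The paper~\cite{ZRL} also treats perfect satisfiability, which we do not. Two of its counting ideas are used here: pairings with small recursive cuts are few, and variables occurring three times in a union of clause sets are costly.

\paragraph{Size lower bounds.}
Lee, Raghavendra, and Steurer~\cite{LRS} proved superpolynomial bounds for general semidefinite relaxations of worst-case CSPs. Kothari and Lin~\cite{KL} raised these to $\exp(\Omega(n/\log^2n))$ by applying noise to a positive semidefinite factorization. For random CSPs, Brown-Cohen and Raghavendra~\cite{BR} proved subexponential bounds for linear programs.

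The closest work is~\cite{PP}, which proves $\exp(\Omega(n))$ for $3$XOR with fixed supports at constant density. Its general theorem, applied at the density \eqref{eq:scale}, gives $e^{\Omega(\ell)}$. This is not superpolynomial when $\ell=O(\log n)$. We use the two-sided noisy test of~\cite{PP}, with weights supplied by the pseudo-deletion. We also need an approximation theorem of the kind proved there, which builds on the decomposition and correction method of~\cite{KL}. We claim no novelty for that theorem and include a proof of the form we use. For monomial size in sum-of-squares, see~\cite{AH} over $\{0,1\}$ and~\cite{Sokolov} over $\{\pm1\}$.

\paragraph{Even covers.}
Even covers of size $O(\ell)$ in random $3$-uniform hypergraphs underlie the witnesses of Feige, Kim, and Ofek~\cite{FKO}. The hypergraph Moore bound~\cite{BKNPRW,SHmoore} guarantees an even cover of size $O(\ell\log n)$ in every hypergraph of density \eqref{eq:scale}. For $\ell\le n^{1-\Omega(1)}$, Theorem~\ref{thm:deletion} says that a random hypergraph appears, to sum-of-squares of comparable degree, to contain a large subhypergraph attaining this bound.

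\subsection{How to read this paper}

Section~\ref{sec:results} gives the statements, Section~\ref{sec:overview} outlines the proofs, and Section~\ref{sec:prelim} collects tools. Sections~\ref{sec:covers} and~\ref{sec:deletion} construct the pseudo-deletion and contain the main new argument. Section~\ref{sec:noise} is analytic and independent of them. The two parts are combined in Section~\ref{sec:size}, and Section~\ref{sec:csp} treats other predicates.

\section{Model and main results}\label{sec:results}

The supports $H=(F_1,\ldots,F_m)$ are independent uniform $k$-subsets of $[n]$, and the real number $\ell$ is defined by \eqref{eq:scale}. Write $x^F=\prod_{i\in F}x_i$. For a labeling $y\in\{\pm1\}^m$, the advantage of $x\in\{\pm1\}^n$ is
\[
 V_y(x):=\frac1m\sum_{a=1}^my_ax^{F_a}.
\]
For $A\subseteq[m]$, let $\partial A$ be the symmetric difference of the sets $F_a$, $a\in A$. Even covers are the nonempty sets with $\partial A=\varnothing$. For $z\in\{\pm1\}^n$, define the labeling $y^z$ by $y^z_a=y_az^{F_a}$. It is obtained from $y$ by negating variables, and $V_{y^z}(x)=V_y(xz)$.

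\begin{definition}[Semidefinite formulation]\label{def:sdp}
A formulation of size $N$ for $H$ consists of an affine slice $\mathcal S$ of the cone of $N\times N$ positive semidefinite matrices, a point $X_x\in\mathcal S$ for each assignment $x$, and an affine function $\Lambda_y$ for each labeling $y$, such that $\Lambda_y(X_x)=V_y(x)$. Its value is $\sdp(y):=\sup_{\mathcal S}\Lambda_y$.
\end{definition}

This is the standard model~\cite{LRS,BPZ,PP}. All the data may depend on $H$, and no computability is assumed. The model includes linear programs and the sum-of-squares hierarchy, and hence the certificates of~\cite{SH}.

\begin{theorem}[Size lower bound]\label{thm:main}
Fix $k\ge3$ and $\eps\in(0,1)$. There are $c,K>0$ such that, for $K\le\ell\le n/K$, the following holds with probability at least $1-K/n$ over $H$. Every formulation of size $N$ and every labeling $y$ satisfy
\begin{equation}\label{eq:main}
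 \bbP_{z\in\{\pm1\}^n}\{\sdp(y^z)\le\eps\}\le N^3(\ell/n)^{c\ell}.
\end{equation}
In particular, the same bound holds for the fraction of all labelings with $\sdp(y)\le\eps$.
\end{theorem}

Let $N_\eps(H)$ be the least size of a formulation with $\sdp(y)\le\eps$ for at least half of the labelings.

\begin{corollary}[The matched size curve]\label{cor:curve}
Fix $k\ge3$ and $\eps\in(0,1)$, and let $m/n$ exceed a sufficiently large constant. With probability $1-o(1)$:
\begin{enumerate}
\item if $\ell$ exceeds a sufficiently large constant, then $\log N_\eps(H)=\Theta_{k,\eps}(\ell\log(n/\ell))$;
\item $N_\eps(H)=n^{O(1)}$ if $m=\Omega(n^{k/2})$, and $N_\eps(H)=n^{\omega(1)}$ if $m=o(n^{k/2})$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Monomial size]\label{cor:monomials}
On the event of Theorem~\ref{thm:main}, suppose that $\eps-V_y=\sum_jq_j^2$ on $\{\pm1\}^n$ for some labeling $y$ and multilinear polynomials $q_j$. Then the $q_j$ together contain at least $(n/\ell)^{c\ell/3}$ distinct monomials.
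\end{corollary}

The object behind these bounds has one variable $\xi_a\in\{0,1\}$ per clause, indicating that the clause is kept. Write $\xi_A=\prod_{a\in A}\xi_a$, and similarly for other vectors indexed by clauses.

\begin{definition}[Pseudo-deletion]
A \emph{$(p,D)$-pseudo-deletion} of $H$ is a linear functional $\pE$ on the functions of degree at most $2D$ on $\{0,1\}^m$ such that:
\begin{enumerate}
\item $\pE1=1$, and $\pE f^2\ge0$ whenever $\deg f\le D$;
\item $\frac1m\sum_a\pE\xi_a\ge1-p$;
\item $\pE\xi_C=0$ for every even cover $C$ with $|C|\le D$.
\end{enumerate}
\end{definition}

\begin{theorem}[Pseudo-deletions of a random hypergraph]\label{thm:deletion}
Fix $k\ge3$ and $p\in(0,1)$. There are $c,K>0$ such that, for $K\le\ell\le n/K$, with probability at least $1-K/n$ the hypergraph $H$ has a $(p,D)$-pseudo-deletion with $D\ge c\ell\log(n/\ell)$.
\end{theorem}

\begin{remark}[In what sense the bound is tight]
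The upper and lower bounds agree up to a factor in the exponent that depends on $k$ and $\eps$. We do not determine this dependence as $\eps\to0$. The results concern the size of formulations and certificates. They are not running-time lower bounds for arbitrary algorithms.
\end{remark}

\section{Overview of the proofs}\label{sec:overview}

Put $L=\log(n/\ell)$, and consider even covers of size at most $D\asymp\ell L$.

\paragraph{Narrow and wide covers.}
Join two clauses when they share a variable. Covers whose treewidth is a small multiple of $\ell$ are so rare that we delete them outright. Every other cover contains a \emph{linked set} of size comparable to its treewidth, that is, a set which no small separator can split.

\paragraph{Tags.}
We greedily select linked sets, called \emph{tags}, until every wide cover contains almost all of some tag. The covers overlap heavily, since sums of covers are covers. The tags turn out to be nearly disjoint in every family of total size $O(\ell L)$. If other covers cut into a linked set without any of them containing most of it, many variables must occur three or more times in the union. Each such occurrence costs a factor $e^{-\Omega(L)}$ in the first moment. A cover of treewidth $s\gtrsim\ell$ supplies a factor of at most $e^{O(Ds/\ell)}$. When $D$ is a small multiple of $\ell L$, this pays for only a small fraction of $s$ such occurrences. This comparison is the source of the logarithm.

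\paragraph{Deleting from every tag.}
On each tag we impose an affine code whose words all delete a fixed fraction of the tag. Near-disjointness makes these constraints consistent for sum-of-squares of degree $\Omega(\ell L)$. Every wide cover then loses a clause.

\paragraph{From deletions to size.}
A formulation factorizes the slack $\eps-V_y(xz)$ through positive semidefinite matrices. We transport both factors to the cube $\{\pm1\}^m$, weighting the Fourier coefficient at $A$ by $\pE\xi_A$. Since no short cover survives, this does not increase $L^2$ norms. The transported factors are nonnegative on low-degree squares, so after a little noise they are almost positive semidefinite pointwise. Their inner product is negative, which forces the dimension to be $e^{\Omega(D)}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Factorizations and noise}

The \emph{psd rank} of a nonnegative matrix $M$ is the least $N$ such that $M(x,z)=\Tr(X_xY_z)$ with $N\times N$ matrices $X_x,Y_z\succeq0$. We use three published results.
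\begin{enumerate}
\item[(F1)] For a formulation of size $N$, the matrix $\eps-V_y(x)$, indexed by all $x$ and by the labelings with $\sdp(y)\le\eps$, has psd rank at most $N+1$. The same holds for any other family of objectives~\cite{GPT,BPZ}.
\item[(F2)] A matrix with psd rank at most $N$ and entries in $[0,\mu]$ has a factorization of order $N$ with $\max_x\|X_x\|_{\rm op}\cdot\max_z\|Y_z\|_{\rm op}\le\mu N$~\cite[Corollary~6.8]{FGPRT}.
\item[(F3)] For fixed $k\ge3$ and $\eps\in(0,1)$, and $m/n$ above a constant, with probability $1-e^{-\Omega(m)}$ over $H$ and uniform $y$ the function $\eps-V_y$ is a sum of squares of degree $O(\max\{1,\ell\})$. This is~\cite[Theorem~1.1]{ZRL}, which extends the range of~\cite{SH}. We need it only for upper bounds.
\end{enumerate}

For a matrix-valued function $f$ on a cube, $\widehat f$ denotes its Fourier transform and $\|f\|_q:=(\E\|f\|_F^q)^{1/q}$. The noise operator $T_\lambda$ multiplies $\widehat f(A)$ by $\lambda^{|A|}$. For $0<\lambda<1$, scalar hypercontractivity~\cite{ODonnell} and the triangle inequality give
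\begin{equation}\label{eq:hyper}
 \|T_\lambda f\|_{1+\lambda^{-2}}\le\|f\|_2 .
\end{equation}

\subsection{Local codes}

For $v\in(\mathbb F_2^h)^s$, let $|v|$ be the number of nonzero symbols among its $s$ symbols.

\begin{lemma}\label{lem:code}
For every $h\ge1$ there is $\delta\in(0,1/10)$ such that, for all large $s$, some affine subspace $\cU\subseteq(\mathbb F_2^h)^s$ has the following properties.
\begin{enumerate}
\item Every point of $\cU$ has at least $\delta s$ zero symbols.
\item If $v\ne0$ and $\langle v,\cdot\rangle$ is constant on $\cU$, then $|v|>5\delta s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\varrho=2^{-h}$. Choose $\delta\le\varrho/2$ so small that at most $2^{\varrho s/16}$ vectors have $|v|\le5\delta s$. Take $\lfloor\varrho s/16\rfloor+1$ random vectors. By a union bound, with positive probability no nonzero $v$ with $|v|\le5\delta s$ is orthogonal to all of them. Fix such vectors and translate their span uniformly at random. Each of its at most $2^{\varrho s/16+1}$ points has fewer than $\varrho s/2$ zero symbols with probability at most $e^{-\varrho s/8}$. For large $s$, some translate has no such point.
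\end{proof}

\subsection{Linked sets and narrow matchings}

Fix $\delta\in(0,1/10)$. A vertex set $B$ in a graph $G$ is \emph{linked} if, for every vertex set $S$ with $|S|\le\delta|B|/2$, some component of $G-S$ contains more than $(1-\delta)|B|$ elements of $B$. Let $\lk(G)$ be the largest size of a linked set. Call $G$ \emph{$w$-decomposable} if it has a tree decomposition with bags of size at most $w$. This property passes to subgraphs. The next lemma is the usual argument of Robertson and Seymour; see~\cite{Reed}.

\begin{lemma}\label{lem:tw}
Every graph $G$ is $(2\lk(G)+2)$-decomposable.
\end{lemma}
\begin{proof}
Put $s=\lk(G)+1$. Let $\Gamma$ be a connected vertex set whose outer neighborhood $O$ has size less than $s$. We show by induction on $|\Gamma|$ that $G[\Gamma\cup O]$ has a decomposition with bags of size at most $2s$, one of which contains $O$. Applying this to the components of $G$ proves the lemma.

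If $|\Gamma\cup O|\le s$, use one bag. Otherwise extend $O$ inside $\Gamma\cup O$ to a set $B$ of size $s$. It is not linked, so some $S$ with $|S|\le\delta s/2$ leaves at most $(1-\delta)s$ elements of $B$ in each component of $G-S$. Take the bag $R=B\cup(S\cap\Gamma)$. A component $\Gamma'$ of $G[\Gamma\setminus R]$ is smaller than $\Gamma$, and its outer neighborhood $O'$ lies in $R$. The set $O'\setminus S$ lies in $B$ and in one component of $G-S$. Hence $|O'|\le(1-\delta)s+\delta s/2<s$. Attach the decomposition of each $G[\Gamma'\cup O']$ to $R$.
\end{proof}

A partial matching of the \emph{slots} $[t]\times[k]$ defines a graph on $[t]$, with one edge for each matched pair. The following count is a variant of~\cite[Lemma~4.1]{ZRL}.

\begin{lemma}\label{lem:count}
There is $K_0=K_0(k)\ge1$ such that, for integers $t\ge0$ and $w\ge1$, at most $e^wK_0^t\,t!\,w^{j-t}$ matchings with $j$ pairs have a $w$-decomposable graph.
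\end{lemma}
\begin{proof}
Let $f(t)=(w^t/t!)\sum_\pi w^{-|\pi|}$, summed over all partial matchings with a $w$-decomposable graph. We must show $f(t)\le e^wK_0^t$. Choosing the matched slots and then their partners gives
\[
 \sum_\pi w^{-|\pi|}\le2^{kt}\max\{1,kt/w\}^{kt/2}.
\]
Since $w^t/t!\le e^w$, this settles $t\le3w$. It also gives $\log f(t)=O_k(t)$ for $w\le t\le3w$.

Let $t>3w$. Some bag leaves only components of size at most $t/2$. Regard each vertex of that bag as a further piece, and group the pieces into two sides of sizes $t_1,t_2\ge t/3$. At most $kw$ pairs cross between the sides. Therefore
\[
 f(t)\le\sum_{t_1}f(t_1)f(t_2)\sum_{j\le kw}\frac{(k^2t^2/w)^j}{j!}
 \le\Bigl(\frac{et}w\Bigr)^{(k^2+1)w}\max_{t_1}f(t_1)f(t_2).
\]
The prefactor is at most $\exp(2(k^2+1)\sqrt{wt})$, and $\sqrt{t_1}+\sqrt{t_2}\ge\frac43\sqrt t$. Induction now gives $\log f(t)\le K't-6(k^2+1)\sqrt{wt}$ for all $t\ge w$, with $K'=K'(k)$ chosen to cover $w\le t\le3w$.
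\end{proof}

\section{Even covers in a random hypergraph}\label{sec:covers}

Fix $k$ and $p$. Choose $h$ with $2^{-h}\le p/2$, take $\delta$ from Lemma~\ref{lem:code}, and put
\begin{equation}\label{eq:params}
 \alpha=\tfrac k2-1,\quad \beta=\delta^2/6,\quad L=\log(n/\ell),\quad
 s_0=\lfloor c_1\ell\rfloor,\quad W=s_0L,\quad D=\lfloor c_2W\rfloor .
\end{equation}
The constants $c_1\le1$ and $c_2\le\delta/8$ are fixed below. We choose $K$ last, so $s_0$, $L$, and $D$ may be assumed larger than any given constant. In the range $K\le\ell\le n/K$ we also have
\begin{equation}\label{eq:ellL}
 \ell L\ge K\log(n/K)\ge\tfrac K2\log n .
\end{equation}

For $C\subseteq[m]$, let $G[C]$ be the graph joining two clauses of $C$ when their supports meet, and write $\lk(C)=\lk(G[C])$. An even cover of size at most $D$ is \emph{narrow} if $\lk(C)<s_0$, and \emph{wide} otherwise.

\subsection{Two first moments}

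Order each support uniformly at random, so that each clause has $k$ slots holding variables. For $n\ge2k$, any prescribed filling of the slots of $t$ clauses has probability at most $(2/n)^{kt}$.

\begin{lemma}[Narrow covers]\label{lem:narrow}
If $c_1=c_1(k)$ is small enough, then with probability at least $1-2/(pm)$ at most $pm/2$ clauses lie in narrow covers.
\end{lemma}
\begin{proof}
In a narrow cover $C$ of size $t$, pair up the occurrences of each variable. The resulting perfect matching has a graph contained in $G[C]$. By Lemma~\ref{lem:tw}, that graph is $w$-decomposable for $w=\min\{2s_0,t\}$. By Lemma~\ref{lem:count}, the expected number of such covers is at most
\[
 \frac{m^t}{t!}\cdot(eK_0)^t\,t!\,w^{\alpha t}\cdot n^{kt/2}\Bigl(\frac2n\Bigr)^{kt}
 =\bigl(2^keK_0(w/\ell)^\alpha\bigr)^t\le4^{-t}
\]
for small $c_1$. Their expected total size is less than one. Apply Markov's inequality.
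\end{proof}

A slot of a clause in $U\subseteq[m]$ is \emph{heavy in $U$} if its variable occurs in at least three clauses of $U$.

\begin{lemma}[Unions of wide covers]\label{lem:heavy}
If $c_2$ is small enough, the following holds with probability at least $1-1/n$. For all wide covers $C_1,\ldots,C_r$ with $\sigma:=\sum_i\lk(C_i)\le2W$, the union $U=\bigcup_iC_i$ has at most $\beta\sigma$ heavy slots.
\end{lemma}
\begin{proof}
Put $s_i=\lk(C_i)$, $w_i=4s_i$, and $Z_i=C_i\setminus\bigcup_{j<i}C_j$. Let $Z_i$ have $t_i\le D$ clauses and $g_i$ slots that are heavy in $U$, and put $g=\sum_ig_i$.

No variable occurs exactly once in $U$. If a variable occurs exactly twice, every even cover inside $U$ contains both of its clauses or neither. These two clauses therefore lie in the same $Z_i$. The non-heavy slots of $Z_i$ thus form a matching with $(kt_i-g_i)/2$ pairs. Its graph is contained in $G[C_i]$ and so is $w_i$-decomposable.

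Fix the numbers $s_i,t_i,g_i$. We choose the sets $Z_i$, their matchings, a variable for each pair, and a variable for each heavy slot. The heavy slots hold at most $g/3$ distinct variables. Since $r\le2L$, we have $g\le krD\le2ks_0L^2\le n$. The heavy slots can therefore be filled in at most $\binom n{\lfloor g/3\rfloor}(g/3)^g\le(ng^2)^{g/3}$ ways. The probability that a union with these parameters exists is at most
\begin{align*}
 &(ng^2)^{g/3}\prod_i\frac{m^{t_i}}{t_i!}\,e^{w_i}K_0^{t_i}t_i!\,w_i^{\alpha t_i-g_i/2}\,n^{(kt_i-g_i)/2}\Bigl(\frac2n\Bigr)^{kt_i}\\
 &\qquad\le\Bigl(\frac{g^4}{ns_0^3}\Bigr)^{g/6}\prod_ie^{w_i}\bigl(2^kK_0(w_i/s_0)^\alpha\bigr)^{t_i},
\end{align*}
where we used $w_i\ge s_0$ and $\ell\ge s_0$. For large $L$,
\[
 \frac{g^4}{ns_0^3}\le(2kL^2)^4e^{-L}\le e^{-L/2}.
\]
If $g>\beta\sigma$, the first factor is thus at most $e^{-\beta L\sigma/12}$. Summing the $i$th term of the product over $t_i\le D$ and $g_i\le kt_i$ gives at most
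\[
 \exp(4s_i+K_1Ds_i/s_0)\le\exp(4s_i+K_1c_2Ls_i)
\]
for some $K_1=K_1(k)$. There are at most $2^\sigma$ sequences $(s_i)$ with sum $\sigma$. Take $c_2\le\beta/(48K_1)$ and $L\ge240/\beta$. The failure probability is then at most
\[
 \sum_{\sigma\ge s_0}\exp\bigl(\sigma(5+K_1c_2L-\beta L/12)\bigr)\le2e^{-\beta s_0L/24}.
\]
By \eqref{eq:ellL}, this is at most $1/n$ for large $K$.
\end{proof}

From now until the end of Section~\ref{sec:deletion}, fix $H$ satisfying the conclusions of both lemmas.

\subsection{Tags and their expansion}

Go through the wide covers in any order. Skip a cover if it contains more than a $1-\delta$ fraction of some tag already chosen. Otherwise call it $C_i$, with $i$ the next index, and choose as its \emph{tag} a linked set $B_i$ of $G[C_i]$ of size $s_i:=\lk(C_i)$. Then $s_0\le s_i\le D$, and:
\begin{enumerate}
\item[(T1)] every wide cover contains more than $(1-\delta)s_i$ elements of some $B_i$;
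\item[(T2)] $|B_i\cap C_j|\le(1-\delta)s_i$ whenever $i<j$.
\end{enumerate}
For a set $\cJ$ of indices, write $s(\cJ)=\sum_{i\in\cJ}s_i$. Property (T2) only prevents a single later cover from containing nearly all of a tag. Lemma~\ref{lem:heavy} upgrades it to near-disjointness.

\begin{proposition}[Tags expand]\label{prop:expand}
If $s(\cJ)\le W$, then $\bigl|\bigcup_{i\in\cJ}B_i\bigr|\ge(1-2\delta)s(\cJ)$.
\end{proposition}
\begin{proof}
Define the \emph{shadow} of $\cJ$, a set of indices not necessarily in $\cJ$, by
\[
 \Sh(\cJ):=\Bigl\{i:\ \Bigl|B_i\cap\bigcup_{j\in\cJ,\ j>i}C_j\Bigr|\ge\delta s_i\Bigr\}.
\]
We prove by induction on $s(\cJ)\le W$ that
\begin{equation}\label{eq:shadow}
 s(\Sh(\cJ))\le\delta\,s(\cJ).
\end{equation}
This suffices. Each $i\in\cJ\setminus\Sh(\cJ)$ contributes at least $(1-\delta)s_i$ elements lying in no later tag of $\cJ$, so the union has size at least $(1-\delta)^2s(\cJ)$.

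The empty set has empty shadow, so let $\cJ\ne\varnothing$. Build a set $\cJ'$ by scanning $\Sh(\cJ)$ in decreasing order. At index $i$, put $Y_i=\bigcup_{j\in\cJ',\,j>i}C_j$, and add $i$ to $\cJ'$ if $|B_i\cap Y_i|<\delta s_i$. Every rejected index lies in $\Sh(\cJ')$, so
\[
 \Sh(\cJ)\subseteq\cJ'\cup\Sh(\cJ').
\]
We claim that $s(\cJ')\le\frac\delta2s(\cJ)$. The induction hypothesis for $\cJ'$ then gives $s(\Sh(\cJ))\le(1+\delta)\frac\delta2s(\cJ)$, which proves \eqref{eq:shadow}.

Suppose the claim fails. Stop the scan as soon as $s(\cJ')>\frac\delta2s(\cJ)$, and let $\cJ'$ now denote the set built so far. Then $s(\cJ\cup\cJ')\le W+\delta W/2+D\le2W$. Let $U$ be the union of the covers indexed by $\cJ\cup\cJ'$. For $i\in\cJ'$, let $S_i$ be the set of clauses of $C_i\setminus Y_i$ that have a slot heavy in $U$. We show that
\begin{equation}\label{eq:Si}
 |S_i|>\delta s_i/2 .
\end{equation}

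If not, then since $B_i$ is linked, some component $\Gamma$ of $G[C_i\setminus S_i]$ contains more than $(1-\delta)s_i$ elements of $B_i$. As $|B_i\cap Y_i|<\delta s_i$, some clause $a\in\Gamma$ lies outside $Y_i$. Since $a\notin S_i$, each variable of $a$ occurs exactly twice in $U$. Every neighbor of $a$ in $\Gamma$ therefore belongs to exactly the same covers $C_j$, $j\in\cJ\cup\cJ'$, as $a$ does. In particular that neighbor also lies outside $Y_i$, and the argument applies to it in turn. By connectivity, all clauses of $\Gamma$ belong to the same covers.

Because $i\in\Sh(\cJ)$, at least $\delta s_i$ elements of $B_i$ lie in covers $C_j$ with $j\in\cJ$ and $j>i$. One of these elements is in $\Gamma$. The corresponding $C_j$ then contains all of $\Gamma$, contradicting (T2). This proves \eqref{eq:Si}.

The sets $C_i\setminus Y_i$, $i\in\cJ'$, are disjoint. Hence $U$ has more than $\frac\delta2s(\cJ')$ heavy slots. By Lemma~\ref{lem:heavy}, it has at most
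\[
 \beta\bigl(s(\cJ)+s(\cJ')\bigr)\le\frac{3\beta}\delta s(\cJ')=\frac\delta2s(\cJ').
\]
This contradiction proves the claim.
\end{proof}

\section{Pseudo-deletions: proof of Theorem~\ref{thm:deletion}}\label{sec:deletion}

We apply the construction of~\cite{Grigoriev,Schoenebeck}, with local linear codes as in~\cite{Tulsiani}, to constraints placed on the tags.

\begin{proof}[Proof of Theorem~\ref{thm:deletion}]
Give each clause a symbol $u_a\in\mathbb F_2^h$. For each tag, let $\cU_i\subseteq(\mathbb F_2^h)^{B_i}$ be the subspace of Lemma~\ref{lem:code}. For $v\in(\mathbb F_2^h)^m$ put $\chi_v(u)=(-1)^{\langle v,u\rangle}$. Let $\mathcal V_i$ be the space of vectors $v$ supported on $B_i$ for which $\chi_v$ is constant on $\cU_i$. Call this constant $\varsigma_i(v)$; it is multiplicative in $v$.

\emph{Derivations.} A derivation is a tuple $\omega=(\omega_i)$ with $\omega_i\in\mathcal V_i$. It derives the vector $\sum_i\omega_i$ with sign $\prod_i\varsigma_i(\omega_i)$, and its cost is $s(\cJ)$ for $\cJ=\{i:\omega_i\ne0\}$. Suppose the cost is at most $W$. A clause lying in $e\ge2$ tags of $\cJ$ satisfies $e\le2(e-1)$. By Proposition~\ref{prop:expand}, such clauses account for at most $4\delta s(\cJ)$ clause--tag incidences. Each nonzero $\omega_i$ has more than $5\delta s_i$ nonzero symbols, and a symbol at a clause lying in only one tag of $\cJ$ cannot cancel. Therefore
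\begin{equation}\label{eq:boundary}
 \Bigl|\sum_i\omega_i\Bigr|\ge\delta\cost(\omega)\qquad\text{whenever }\cost(\omega)\le W.
\end{equation}

Call $v$ \emph{derivable} if $|v|\le\delta W/2$ and it has a derivation of cost at most $W$. By \eqref{eq:boundary}, that cost is in fact at most $W/2$. The derivation is unique, because the sum of two of them derives $0$ at cost at most $W$. Likewise, if $v$ and $v'$ are derivable and $|v+v'|\le\delta W/2$, then $v+v'$ is derivable and its sign is the product of their signs.

\emph{Positivity.} For $|v|\le\delta W/2$, let $\pE\chi_v$ be the sign of $v$ if $v$ is derivable, and zero otherwise. On vectors with $|v|\le\delta W/4$, derivability of $v+v'$ is an equivalence relation. The matrix $(\pE\chi_{v+v'})$ is block diagonal over its classes. In a class with representative $v_0$, its entries are $(\pE\chi_{v+v_0})(\pE\chi_{v'+v_0})$. It is therefore positive semidefinite.

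Since $2D\le\delta W/4$, every nonnegative function of at most $2D$ symbols is the square of a function in this range. Thus $\pE$ restricts to a probability distribution on any $2D$ symbols. Each single symbol is uniform, because a nonzero derivable vector has $|v|\ge\delta s_0>1$.

\emph{The deletion.} Set $\xi_a=0$ if $a$ lies in a narrow cover, and $\xi_a=\mathbf1\{u_a\ne0\}$ otherwise. This defines $\pE$ on functions of $\xi$ of degree at most $2D$, and it is nonnegative on squares. By Lemma~\ref{lem:narrow}, $\frac1m\sum_a\pE\xi_a\ge1-2^{-h}-p/2\ge1-p$. Narrow covers have $\xi_C=0$ identically.

Let $C$ be wide, and take $B_i$ from (T1). Under the distribution of the symbols on $B_i\cup C$, each $\chi_v$ with $v\in\mathcal V_i$ has mean $\varsigma_i(v)\in\{\pm1\}$. Hence $u_{B_i}\in\cU_i$ almost surely, and $B_i$ has at least $\delta s_i$ zero symbols. Fewer than $\delta s_i$ elements of $B_i$ lie outside $C$, so $\xi_C=0$ almost surely.

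Finally, $D=\Omega_{k,p}(\ell L)$, and the two lemmas fail with total probability at most $2/(pm)+1/n\le K/n$.
\end{proof}

\section{Noise and positivity}\label{sec:noise}

This section proves the approximation theorem, in the spirit of~\cite{KL,PP}. A \emph{factor} is a function $\Phi$ on $\{\pm1\}^m$ whose values are linear maps from $\mathbb R^N$ to a Hilbert space. Only finitely many vectors occur, so we may regard the values as matrices with $N$ columns. Write $|\Phi|^2:=\Phi^{\mathsf T}\Phi$. Matrix inequalities between functions are meant pointwise.

\begin{theorem}[Approximation by low-degree squares]\label{thm:approx}
For every $\lambda\in(0,1)$ there is $c_\lambda>0$ with the following property. For all $m,N,d\ge1$ and every $N\times N$ matrix function $Q$ on $\{\pm1\}^m$ with $0\preceq Q\preceq I$, some factor $R$ of degree at most $d$ satisfies
\[
 \bigl\|T_\lambda Q-|R|^2\bigr\|_2\le5Ne^{-c_\lambda d}.
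\]
\end{theorem}

\subsection{A smooth factorization}

Put $P_t=T_{e^{-t/2}}$ and $Q_t=P_tQ$. In this subsection assume $e^{-q}I\preceq Q\preceq I$. Say that $(t,\theta,\Lambda,\zeta)$ is \emph{attained}, where $0<\theta\le t$ and $\Lambda\ge0$, if some factor $\Psi$ satisfies
\begin{equation}\label{eq:state}
 |\Psi|^2\preceq e^{\Lambda}Q_{t-\theta},
 \qquad
 (1-\zeta)Q_t\preceq|P_\theta\Psi|^2\preceq Q_t .
\end{equation}

\begin{lemma}[Start]\label{lem:start}
For every $\theta>0$ and integer $M\ge1$, the tuple $(M\theta,\theta,0,q/M)$ is attained.
\end{lemma}
\begin{proof}
For $X\succ0$, let $\mathsf R(X)$ map $v$ to the function $s\mapsto X(X+s)^{-1}v$ in $L^2((0,\infty);\mathbb R^N)$. Then $|\mathsf R(X)|^2=X$. Let $X$ be random with mean $\bar X$, and put $\Delta_s=(X+s)^{-1}-(\bar X+s)^{-1}$. Expanding the product shows that $\E[\Delta_s(X+s)\Delta_s]=\E\Delta_s$. Let
\[
 f(x)=x\log x=\int_0^\infty\Bigl(\frac s{x+s}-1+\frac x{1+s}\Bigr)ds .
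\]
Then
\begin{equation}\label{eq:jensen}
 0\preceq\bar X-|\E\mathsf R(X)|^2\preceq\E|\mathsf R(X)-\mathsf R(\bar X)|^2
 =\int_0^\infty\!s^2\,\E\Delta_s^2\,ds\preceq\int_0^\infty\!s\,\E\Delta_s\,ds=\E f(X)-f(\bar X).
\end{equation}

For $0\le j<M$, let $\nu_j$ be the law of the sign pattern $w$ for which $P_{(M-1-j)\theta}\,g(\eta)=\E_wg(\eta w)$. Let $\Psi(\eta)$ stack the maps $(\nu_j(w)/M)^{1/2}\,\mathsf R(Q_{j\theta}(\eta w))$ over all $j$ and $w$. Then $|\Psi|^2=Q_{(M-1)\theta}$, and
\[
 Q_{M\theta}-|P_\theta\Psi|^2=\frac1M\sum_jP_{(M-1-j)\theta}\Bigl(Q_{(j+1)\theta}-|P_\theta\mathsf R(Q_{j\theta})|^2\Bigr).
\]
By \eqref{eq:jensen}, the bracket lies between $0$ and $P_\theta f(Q_{j\theta})-f(Q_{(j+1)\theta})$. The resulting upper bound telescopes to $\frac1M\bigl(P_{M\theta}f(Q)-f(Q_{M\theta})\bigr)$. This is at most $(q/M)Q_{M\theta}$, since $f(Q)\preceq0$ and $Q_{M\theta}\succeq e^{-q}I$.
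\end{proof}

\begin{lemma}[Squaring the error]\label{lem:step}
Suppose $(t,\theta,\Lambda,\zeta)$ is attained, with $0<\zeta<1$, and let $0<\theta'<u$. Then $(t+u,\theta',\Lambda',4\zeta^2)$ is attained, where
\[
 \frac{\Lambda'}{\theta'}=\frac{u+\theta}{u-\theta'}\cdot\frac{\Lambda+2\log(1/\zeta)}\theta .
\]
\end{lemma}
\begin{proof}
Let $\nabla_A\Phi=\sum_{A'\supseteq A}\widehat\Phi(A')\eta_{A'\setminus A}$. Expanding $\Phi(\eta w)$ in the orthonormal product basis of the noise $w$ gives, for every factor $\Phi$,
\begin{equation}\label{eq:parseval}
 P_u|\Phi|^2=\sum_A(1-e^{-u})^{|A|}\,|P_u\nabla_A\Phi|^2 .
\end{equation}
Put $r=(u+\theta)(\Lambda+2\log(1/\zeta))/\theta$, and let $\tail(\Phi)$ be the part of this sum with $|A|>r$.

Take $\Psi$ as in \eqref{eq:state} and $\Phi=P_\theta\Psi$. We have $\nabla_AP_\theta=e^{-\theta|A|/2}P_\theta\nabla_A$, and by convexity
\[
 \frac{e^{-\theta}(1-e^{-u})}{1-e^{-u-\theta}}=\frac{e^u-1}{e^{u+\theta}-1}\le\frac u{u+\theta}.
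\]
Comparing with \eqref{eq:parseval} for $\Psi$ at time $u+\theta$ gives
\[
 \tail(\Phi)\preceq\Bigl(\frac u{u+\theta}\Bigr)^rP_{u+\theta}|\Psi|^2\preceq\zeta^2Q_{t+u}.
\]

Next we correct $\Phi$ to an exact factor. Put $Z=Q_t^{-1/2}|\Phi|^2Q_t^{-1/2}$, whose spectrum lies in $[1-\zeta,1]$, and $\Phi'=\Phi Q_t^{-1/2}Z^{-1/2}Q_t^{1/2}$. Then
\[
 |\Phi'|^2=Q_t,\qquad|\Phi'-\Phi|^2=Q_t^{1/2}(I-Z^{1/2})^2Q_t^{1/2}\preceq\zeta^2Q_t .
\]
Consequently $\tail(\Phi')\preceq2\tail(\Phi)+2P_u|\Phi'-\Phi|^2\preceq4\zeta^2Q_{t+u}$.

Let $\Psi'$ stack the factors $(1-e^{-u})^{|A|/2}P_{u-\theta'}\nabla_A\Phi'$ over $|A|\le r$. By \eqref{eq:parseval}, $|P_{\theta'}\Psi'|^2=Q_{t+u}-\tail(\Phi')$, which gives the second condition in \eqref{eq:state}. For the first, concavity of $1-e^{-u}$ and \eqref{eq:parseval} at time $u-\theta'$ give
\[
 |\Psi'|^2\preceq\Bigl(\frac u{u-\theta'}\Bigr)^rQ_{t+u-\theta'}\preceq e^{\Lambda'}Q_{t+u-\theta'} .\qedhere
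\]
\end{proof}

\subsection{Truncation and the dual form}

The next lemma uses the complex-noise argument of~\cite{MN,EI}.

\begin{lemma}\label{lem:L4}
For every $\sigma\in(0,1)$ there is $\vartheta\in(0,1)$ such that, for every factor $\Psi$ and every $d$, some factor $R$ of degree at most $d$ has $\|T_\sigma\Psi-R\|_4\le\vartheta^d\|\Psi\|_4$.
\end{lemma}
\begin{proof}
For vectors $a,b$ in a complex Hilbert space and a uniform sign $\eta$,
\[
 \E\|a+\eta b\|^4=(\|a\|^2+\|b\|^2)^2+4(\operatorname{Re}\langle a,b\rangle)^2 .
\]
Replace $b$ by $wb$ with $|w|\le1$. The first term drops by at least $2(1-|w|^2)\|a\|^2\|b\|^2$, and the second grows by at most $12|\operatorname{Im}w|\,\|a\|^2\|b\|^2$. Applying this one coordinate at a time shows that $T_w$ is a contraction on $L^4$ for $w$ in the convex domain $\Omega=\{|w|^2+6|\operatorname{Im}w|<1\}$.

Consider $w\mapsto T_w\Psi$ in the quotient of $L^4$ by the functions of degree at most $d$. This map is holomorphic, is bounded by $\|\Psi\|_4$ on $\Omega$, and vanishes to order $d+1$ at zero. Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$. The Schwarz lemma bounds the quotient norm at $w=\sigma$ by $|\varphi(\sigma)|^{d+1}\|\Psi\|_4$. Take $\vartheta=|\varphi(\sigma)|$, and let $R$ be the real part of a best approximant.
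\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Define $\tau$ by $T_\lambda=P_{7\tau}$, and let $q=2^J$ with $J\ge1$ to be chosen. Replace $Q$ by $e^{-q}I+(1-e^{-q})Q$, at a cost of at most $\sqrt Ne^{-q}$. For $0\le i\le J$ put
\[
 x_i=2^{i-J},\qquad u_i=\tau x_i^{1/4},\qquad\zeta_i=\tfrac14e^{-2^i},\qquad
 \theta_0=\frac\tau{11q},\qquad\theta_i=\frac\tau4x_i^{1/2}\quad(i\ge1).
\]
Since $1/11<\zeta_0$, Lemma~\ref{lem:start} with $M=11q$ attains $(\tau,\theta_0,0,\zeta_0)$. Apply Lemma~\ref{lem:step} for $i=0,\ldots,J-1$, with $u=u_i$ and $\theta'=\theta_{i+1}$. Note that $\zeta_{i+1}=4\zeta_i^2$.

We have $\sum_{i<J}x_i^{1/4}<6$ and $(u_i+\theta_i)/(u_i-\theta_{i+1})\le\exp(2x_i^{1/4})$. Also $2\log(1/\zeta_i)\le5qx_i$. Thus the final time $t_J$ is at most $7\tau$, and
\[
 \Lambda_J\le\theta_Je^{12}\sum_{i<J}\frac{5qx_i}{\theta_i}\le K_2q
\]
for an absolute constant $K_2$. The time $t_J$ does not depend on $Q$, so we may run the construction on $P_{7\tau-t_J}Q$. We obtain $\Psi$ and $\Phi=P_{\tau/4}\Psi$ with
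\[
 |\Psi|^2\preceq e^{K_2q}I,\qquad(1-e^{-q})T_\lambda Q\preceq|\Phi|^2\preceq T_\lambda Q .
\]

By Lemma~\ref{lem:L4}, some $R$ of degree at most $d$ has $\|\Phi-R\|_4\le\vartheta^de^{K_2q/2}\sqrt N$, where $\vartheta$ depends only on $\lambda$. Let $q\ge2$ be the largest power of two with $\vartheta^de^{K_2q/2}\le e^{-q}$, so that $q=\Omega_\lambda(d)$. Since $\|\Phi\|_4\le\sqrt N$, H\"older's inequality gives $\||\Phi|^2-|R|^2\|_2\le3Ne^{-q}$. The total error is at most $5Ne^{-q}$. If no such $q$ exists, then $d=O_\lambda(1)$, and $R=0$ works for small $c_\lambda$.
\end{proof}

Call a symmetric $N\times N$ matrix function $\mu$ \emph{$d$-positive} if $\E\Tr(\mu|R|^2)\ge0$ for every factor $R$ of degree at most $d$. Write $M=M_+-M_-$ for the spectral splitting of a symmetric matrix.

\begin{corollary}\label{cor:dual}
For every $\lambda\in(0,1)$ there is $c'_\lambda>0$ such that any two $d$-positive functions satisfy
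\[
 \E\Tr(T_\lambda\mu\cdot T_\lambda\mu')\ge-10Ne^{-c'_\lambda d}\,\|\mu\|_2\|\mu'\|_2 .
\]
\end{corollary}
\begin{proof}
Let $\nu=(T_\lambda\mu)_-$, and let $Q$ be the pointwise projector onto its range. By Theorem~\ref{thm:approx},
\[
 \|\nu\|_1\le\E\Tr\nu=-\E\Tr(\mu\,T_\lambda Q)\le5Ne^{-c_\lambda d}\|\mu\|_2 .
\]
By \eqref{eq:hyper}, $\|\nu\|_{1+\lambda^{-2}}\le\|\mu\|_2$. Interpolating between these bounds gives $\|\nu\|_2\le5Ne^{-c'_\lambda d}\|\mu\|_2$, and the same holds for $\mu'$. Now use $\Tr(MM')\ge-\Tr(M_-M'_+)-\Tr(M_+M'_-)$ and Cauchy--Schwarz.
\end{proof}

\section{From deletions to size: proof of the main results}\label{sec:size}

The following theorem holds for arbitrary supports. When no clause is deleted, its proof is essentially the bounded-independence test of~\cite{PP}.

\begin{theorem}[Pseudo-deletions bound psd rank]\label{thm:lift}
Fix $\eps\in(0,1)$ and put $p=(1-\eps)/6$. Suppose $H$ has a $(p,D)$-pseudo-deletion with $D\ge4$. Let $y$ be a labeling and let $\cG\subseteq\{\pm1\}^n$ have density $\pi$. If the matrix $\eps-V_y(xz)$, indexed by $x\in\{\pm1\}^n$ and $z\in\cG$, is nonnegative and has psd rank at most $N$, then
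\[
 \pi\le\frac{20}pN^3e^{-c_\eps D},
\]
where $c_\eps>0$ depends only on $\eps$.
\end{theorem}
\begin{proof}
Put $d=\lfloor D/4\rfloor$, $\lambda=1-p$, and $\kappa(A)=\pE\xi_A$.

\emph{Two properties of $\kappa$.} On any $D$ variables, $\pE$ is a probability distribution. Hence $0\le\kappa(A)\le1$ for $|A|\le D$, and $\kappa(A)=0$ if such an $A$ contains an even cover. Fix $U\subseteq[n]$, and let $f$ be the sum of $\xi_A$ over the sets with $|A|\le2d$ and $\partial A=U$. For two distinct such sets, $A\cup A'$ contains the even cover $A\sd A'$. Thus $(\pE f)^2\le\pE f^2=\pE f$, which gives
\begin{equation}\label{eq:fiber}
 \sum_{|A|\le2d,\ \partial A=U}\kappa(A)\le1 .
\end{equation}
Second, the matrix $(\kappa(A\sd A'))_{|A|,|A'|\le d}$ is positive semidefinite. To see this, take independent uniform signs $e_a$ and put $\phi_a=\xi_a+(1-\xi_a)e_a$. Then $\phi_a^2=1$, and $\E_e\pE[\phi_A\phi_{A'}]=\kappa(A\sd A')$.

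\emph{Transporting the factors.} The entries of the matrix lie in $[0,2]$. Take a factorization as in (F2), and set $Y_z=0$ for $z\notin\cG$. Then
\begin{equation}\label{eq:fact}
 \Tr(X_xY_z)=\mathbf1_\cG(z)\bigl(\eps-V_y(xz)\bigr),\qquad\|X\|_2\|Y\|_2\le2N^2 .
\end{equation}
For $\eta\in\{\pm1\}^m$ define
\[
 \mu(\eta)=\sum_{|A|\le2d}\kappa(A)\widehat X(\partial A)\,\eta_A,
 \qquad
 \mu'(\eta)=\sum_{|A|\le2d}\kappa(A)\widehat Y(\partial A)\,y_A\eta_A .
\]
By \eqref{eq:fiber} and Parseval's identity, $\|\mu\|_2\le\|X\|_2$ and $\|\mu'\|_2\le\|Y\|_2$. If $R$ has degree at most $d$, then
\[
 \E\Tr(\mu|R|^2)=\E_x\sum_{A,A'}\kappa(A\sd A')
 \bigl\langle x^{\partial A}\widehat R(A)X_x^{1/2},\ x^{\partial A'}\widehat R(A')X_x^{1/2}\bigr\rangle_F\ge0 .
\]
So $\mu$ is $d$-positive. The substitution $\eta\mapsto y\eta$ preserves degree, so $\mu'$ is $d$-positive as well. Corollary~\ref{cor:dual} gives
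\begin{equation}\label{eq:lower}
 \Xi:=\E\Tr(T_\lambda\mu\cdot T_\lambda\mu')\ge-20N^3e^{-c'_\lambda d}.
\end{equation}

\emph{Evaluating the inner product.} By \eqref{eq:fact}, $\Tr(\widehat X(U)\widehat Y(U))$ equals $\pi$ times the Fourier coefficient of $\eps-V_y$ at $U$. Since $\kappa$ vanishes on even covers of size at most $D$,
\[
 \Xi=\pi\Bigl(\eps-\frac1m\sum_a\ \sum_{|A|\le2d,\ \partial A=F_a}\lambda^{2|A|}\kappa(A)^2y_Ay_a\Bigr).
\]
The term $A=\{a\}$ of the inner sum is $\lambda^2\kappa(\{a\})^2$. By \eqref{eq:fiber}, the other terms have total absolute value at most $1-\kappa(\{a\})$. The average of $\kappa(\{a\})$ is at least $1-p$, so
\[
 \Xi\le\pi\bigl(\eps-(1-p)^4+p\bigr)\le\pi(\eps-1+5p)=-p\pi .
\]
Compare with \eqref{eq:lower} and use $d\ge D/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:deletion} with $p=(1-\eps)/6$. Given a formulation and a labeling $y$, let $\cG=\{z:\sdp(y^z)\le\eps\}$. By (F1) and Theorem~\ref{thm:lift}, its density is at most $\frac{20}p(N+1)^3e^{-c_\eps D}$. Since $D=\Omega(\ell L)$ and $K$ is large, this is at most $N^3e^{-c\ell L}$, which is \eqref{eq:main}. The last assertion follows by averaging over $y$.
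\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Theorem~\ref{thm:main} gives the lower bound in (1). If $m=o(n^{k/2})$, then $\ell\to\infty$ and $\ell L/\log n\to\infty$, which gives the lower bound in (2). By (F3) and Markov's inequality, with high probability over $H$, half of the labelings have a certificate of degree $O(\max\{1,\ell\})$. The sum-of-squares relaxation of degree $2d$ is a formulation of size at most $(en/d)^d$. This gives both upper bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monomials}]
Let $v(x)$ be the vector of the $N$ monomials that occur, so that $\eps-V_y(x)=v(x)^{\mathsf T}Mv(x)$ with $M\succeq0$. With $\Delta_z=\operatorname{diag}v(z)$,
\[
 \eps-V_y(xz)=\Tr\bigl(v(x)v(x)^{\mathsf T}\cdot\Delta_zM\Delta_z\bigr).
\]
Theorem~\ref{thm:lift} applies with $\pi=1$. As above, it gives $1\le N^3e^{-c\ell L}$.
\end{proof}

The same factorization, applied to the certificates of (F3), shows that Theorem~\ref{thm:deletion} is itself tight. For fixed $p<1/6$ and $\ell$ in its range, with high probability every $(p,D)$-pseudo-deletion has $D=O(\ell\log(n/\ell))$.

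\section{Boolean CSPs in the random-literal model}\label{sec:csp}

Let $P:\{\pm1\}^k\to\{0,1\}$ accept every input whose coordinates have product $\iota$, for some fixed $\iota\in\{\pm1\}$. The $k$SAT predicate is an example. Order each support. For literal signs $b=(b_1,\ldots,b_m)$ with $b_a\in\{\pm1\}^k$, put
\[
 \val_b(x)=\frac1m\sum_aP(b_a\,x|_{F_a}),
\]
with the product taken coordinatewise. Formulations are as in Definition~\ref{def:sdp}, with the objectives $\val_b$.

\begin{corollary}\label{cor:csp}
Fix $k\ge3$, such a predicate $P$, and $\gamma\in(0,1/2)$. There are $c,K>0$ such that, for $K\le\ell\le n/K$, with probability at least $1-K/n$ over $H$, every formulation of size $N$ has value at most $1-\gamma$ for at most an $N^3(\ell/n)^{c\ell}$ fraction of the sign patterns $b$.
\end{corollary}
\begin{proof}
Let $\pi$ be that fraction. Map $b$ to the labeling $y_a=\iota\prod_jb_{a,j}$. At least a $\pi$ fraction of the labelings have a preimage of value at most $1-\gamma$; choose one for each of them. With $\eps=1-2\gamma$,
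\[
 \eps-V_y(x)=2\bigl(1-\gamma-\val_b(x)\bigr)+\frac1m\sum_a\bigl(2P(b_a\,x|_{F_a})-1-y_ax^{F_a}\bigr).
\]
Each term of the last sum is nonnegative and depends on $x$ only through $x|_{F_a}$, so it has psd rank at most $2^k$. By (F1), the left side has psd rank at most $N+1+2^km$ on these labelings. By averaging, there is a $y$ such that $y^z$ is one of them for at least a $\pi$ fraction of $z$. Theorems~\ref{thm:deletion} and~\ref{thm:lift} give $\pi\le O((Nm)^3)e^{-\Omega(\ell L)}$. Since $m\le n^{k/2}$, inequality \eqref{eq:ellL} absorbs the factor $O(m^3)$ for large $K$.
\end{proof}

\section{Discussion and open problems}

\paragraph{Vanishing advantage.}
As $\eps\to0$, the upper curve of~\cite{SH} has level $\ell_\eps=n/(\eps^2m/n)^{2/(k-2)}$. Is the least size then $(n/\ell_\eps)^{\Theta(\ell_\eps)}$, with constants independent of $\eps$? For small $\eps$, narrow covers at scale $\ell_\eps$ are too numerous to delete, and they would have to be weighted instead.

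\paragraph{General predicates.}
Corollary~\ref{cor:csp} needs a parity class inside the predicate. We expect a similar bound for every predicate supporting a $(t-1)$-wise uniform distribution with $t\ge3$, with $t$ in place of $k$ as in~\cite{KMOW}. We have not proved this.

\paragraph{Constants.}
The constant in our exponent is very small. It remains open whether $\log N_\eps(H)/(\ell\log(n/\ell))$ has a limit, and whether knowing the supports in advance lowers it.

\end{document}
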